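# A Bisection Corrector for Regular Interval Jacobians, and the Limits of Interval Step Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval step control sees the corrector equation, in $n$ unknowns, through an interval Jacobian matrix over a box and an interval residual. Call a step *admissible* if these data force the equation to have a solution in the box. We show that (i) for every admissible step, a derivative-free corrector locates the solution to within $C\,2^{-k/n}$ with $k$ function evaluations, where $C$ depends only on a condition number of the interval matrix; (ii) no deterministic corrector attains a factor smaller than $2^{-1/n}$ on all admissible steps, even if it evaluates derivatives of every order; and (iii) for Newton's corrector, a polynomial-time convergence test accepts steps within a factor 27 of the longest for which the data guarantee convergence, provided the enclosures have a fixed midpoint and grow at least linearly with the step. The corrector in (i) is economical only in evaluations; its arithmetic cost is exponential.

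## 1. MOTIVATION AND INTRODUCTION

Background on continuation may be found in [1], and background on interval methods in [13].

A predictor-corrector method follows an arc of $H(Y)=0$, where $H:\mathbf R^{n+1}\to\mathbf R^n$, by stepping off the arc and then solving a square system to return to it. Kearfott [10] used interval arithmetic to make jumps between arcs impossible. His aim was the longest step compatible with guaranteed convergence of the corrector. What his algorithm seeks is the longest step that passes one sufficient test, based on the preconditioned interval Gauss-Seidel method. Recent certified trackers and their analysis [4], [6], [11] use the related Krawczyk test. We ask how long a step the interval data really permit, and what it costs to complete such a step.

Write the interval Jacobian matrix as $\mathbf A=[A-\Delta,A+\Delta]$. It is *regular* if all of its members are nonsingular, and *strongly regular* if $\rho(|A^{-1}|\Delta)<1$. Regularity suffices for uniqueness of the solution. However, a strict inclusion in the Gauss-Seidel or Krawczyk test, with any preconditioner, requires strong regularity [13], and this is also the usual hypothesis for convergence of those iterations [12]. The two conditions can differ by a factor of order $n$ in $\Delta$ [17], and by no more than $n$ [20].

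Our main result is that regularity alone permits an $n$-dimensional bisection, which gains one bit in every coordinate for each $n$ evaluations. In the worst case over interval matrices, this rate is exactly optimal.

The closest earlier work is as follows. Sikorski [18] proved that bisection is optimal for one equation. For general Lipschitz systems, the number of evaluations grows exponentially with $n$ [9]. Chen, Li, and Yannakakis [2] showed that polynomially many evaluations suffice for contractions in the maximum norm, and [8] treats $\ell_p$ norms. After preconditioning and scaling, [2] covers the strongly regular case. From these two papers we take the idea of choosing a balanced evaluation point by Brouwer's theorem. Our use of weights resembles the betting argument of [19]. To our knowledge, both the removal of the contraction hypothesis and the matching lower bound are new.

We also determine, up to an absolute constant, which data guarantee convergence of Newton's method. The test is Rump's singular value criterion [16], with diagonal scalings as in [3] and with the residual included. Its analysis uses Grothendieck's inequality in the way Krivine did for Banach lattices; see [14]. Semidefinite programming has been applied before to regularity when $\Delta$ has rank one; see [7].

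Section 2 describes the data. Section 3 gives the corrector, and Section 4 the lower bound. Section 5 treats Newton's method. Section 6 compares the resulting step lengths.

## 2. THE UNDERLYING INTERVAL DATA

Absolute values, inequalities, maxima, and minima of vectors and matrices are taken componentwise. We write $\|\cdot\|$ for the maximum norm, $e$ for the vector of ones, $e_i$ for a coordinate vector, and $a^\pm=\max\{\pm a,0\}$.

Consider a step of length $\delta$ from $Y$ in the direction $B$, and let the columns of $W$ span the corrector hyperplane. The corrector equations are

$$(2.1)\qquad F_t(x)=\delta^{-1}H(Y+tB+\delta Wx)=0,\qquad 0\le t\le\delta .$$

We scale the columns of $W$ so that the box to be examined is $\mathbf X=[-1,1]^n$. Interval evaluation provides *data* $(A,\Delta,\beta)$. We always assume that $A$ is nonsingular, $\Delta\ge0$, and $\beta>0$. A $C^1$ map $F:\mathbf R^n\to\mathbf R^n$ is *consistent* with the data if

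$$|F(0)|\le\beta\qquad\text{and}\qquad |F'(x)-A|\le\Delta\quad\text{for }x\in\mathbf X .$$

The data are computed so that every $F_t$ is consistent. A consistent map satisfies

$$(2.2)\qquad |F(x)-F(y)-A(x-y)|\le\Delta|x-y|\qquad(x,y\in\mathbf X).$$

Let $\Pi$ be the coordinatewise projection onto $\mathbf X$, and put

$$\hat F(x)=F(\Pi x)+A(x-\Pi x).$$

Since $|\Pi x-\Pi y|\le|x-y|$, the map $\hat F$ satisfies (2.2) on all of $\mathbf R^n$. A value of $\hat F$ costs one evaluation of $F$ inside $\mathbf X$.

Let $\mathbf A_iu$ be the range of $(A'u)_i$ over $A'\in\mathbf A$. This interval has midpoint $(Au)_i$ and radius $(\Delta|u|)_i$. Define

$$\mu_i(u)=|(Au)_i|-(\Delta|u|)_i,\qquad \gamma=\min_{\|u\|=1}\max_i\mu_i(u),\qquad L=\big\||A|+\Delta\big\| .$$

The rows of $\mathbf A$ vary independently, so $\mathbf A$ is regular exactly when $\gamma>0$. In that case we call $\chi=L/\gamma\ge1$ its condition number, and (2.2) gives

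$$(2.3)\qquad \gamma\|x-y\|\le\|\hat F(x)-\hat F(y)\|\le L\|x-y\| .$$

The data are *admissible* if every solution of

$$(2.4)\qquad |Ax|\le\beta+\Delta|x|$$

lies in $\mathbf X$. Inequality (2.4) is the Oettli-Prager description of the solutions of $A'x=b$ with $A'\in\mathbf A$ and $|b|\le\beta$. The next proposition is essentially classical [13].

PROPOSITION 2.1. *If the data are admissible, then $\mathbf A$ is regular, and each consistent map has exactly one zero in $\mathbf X$. Otherwise, some consistent affine map has no zero in $\mathbf X$.*

PROOF OF PROPOSITION 2.1: Let the data be admissible. If $\gamma\le0$, a whole line would satisfy (2.4), so $\mathbf A$ is regular. By (2.3), $\hat F$ is injective and has closed range. Its range is open by invariance of domain. Hence $\hat F$ has exactly one zero. By (2.2) with $y=0$, this zero satisfies (2.4), so it lies in $\mathbf X$, where $\hat F=F$.

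Now suppose the data are not admissible. If some $A'\in\mathbf A$ is singular, take $F(x)=A'x-b$ with $|b|\le\beta$ and $b$ outside the range of $A'$. If $\mathbf A$ is regular, a solution of (2.4) outside $\mathbf X$ is the only zero of some consistent affine map. ■

For admissible data, (2.3) shows that the zero of $F_t$ in $\mathbf X$ depends continuously on $t$. The zero of $F_\delta$ therefore lies on the arc through $Y$. Conversely, no test based on these data alone can verify an inadmissible step.

Both of our lower bounds use the following variant of McShane's extension.

LEMMA 2.2. *Let $0<\kappa<1$, and let finitely many pairs $(x_t,f_t)$ satisfy*

$$(2.5)\qquad |f_s-f_t-A(x_s-x_t)|\le\kappa\Delta|x_s-x_t|\qquad\text{for all }s,t .$$

*Then there is a $C^\infty$ map $F$ with $|F'-A|\le\Delta$ on $\mathbf R^n$ and $F(x)=f_t+A(x-x_t)$ near each $x_t$.*

PROOF OF LEMMA 2.2: Fix $i$. Put $p(u)=(\Delta|u|)_i$, $g_t=(f_t-Ax_t)_i$, and

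$$\varphi(x)=\min_t\big[g_t+(p(x-x_t)-\epsilon)^+\big].$$

Then $|\varphi(x)-\varphi(y)|\le p(x-y)$. Suppose $p(x-x_s)\le\epsilon$. A term with $p(x_s-x_t)=0$ equals $g_s$. Any other term is at least $g_s+(1-\kappa)p(x_s-x_t)-2\epsilon$, which exceeds $g_s$ for small $\epsilon$. Thus $\varphi=g_s$ near $x_s$. Convolution with a mollifier of small support preserves this property and the Lipschitz bound. Add $(Ax)_i$ to obtain the $i$th component of $F$. ■

## 3. A CORRECTOR FOR EVERY ADMISSIBLE STEP

Suppose that $y$ is the zero and $x\ne y$. By regularity, some interval $\mathbf A_i(x-y)$ excludes zero, so $y$ predicts the sign of at least one component of $\hat F(x)$. We evaluate at a point where the predictions of all candidates balance.

ALGORITHM 3.1.

1. Input $A$, $\Delta$, and the number $k\ge1$ of evaluations.
2. Set $M=\lceil2^{k/n}\rceil-1$ and $\alpha=L/M$. Divide $\mathbf X$ into $M^n$ equal cubes. Give each center $y$ the weight $\omega(y)=1$.
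3. *(Define the predictions.)* For $u\in\mathbf R^n$, let
$$z_i(u)=(\mu_i(u)-\alpha)^+,\qquad v_i(u)=\frac{\operatorname{sgn}((Au)_i)\,z_i(u)}{\max\{\alpha,\sum_jz_j(u)\}} .$$
4. Do the following for $t=1,\dots,k$.
   - (a) *(Balance.)* With $\Phi(x)=\sum_y\omega(y)\,v(x-y)$, find a rational point $x_t$ such that $\|\Phi(x_t)\|_1<1/k$.
   - (b) Evaluate $\hat F(x_t)$, and let $b$ be its vector of signs.
   - (c) Multiply each $\omega(y)$ by $1+b^Tv(x_t-y)$.
5. Return a point $\hat x$ among $x_1,\dots,x_k$ at which $\|\hat F\|$ is least.

THEOREM 3.2. *Let the data be admissible, and let $F$ be consistent, with zero $x^*\in\mathbf X$. Then Step 4(a) can always be carried out. With $k$ exact evaluations of $F$, all in $\mathbf X$, Algorithm 3.1 returns a point satisfying*

$$\|\hat x-x^*\|\le6\chi^2\,2^{-k/n}.$$

PROOF OF THEOREM 3.2: The map $v$ is continuous, because $z_i$ vanishes near every point where $(Au)_i=0$. Also $\|v(u)\|_1\le1$, so the weights stay nonnegative. If $\|u\|\ge2\chi/M$, then $\max_i\mu_i(u)\ge\gamma\|u\|\ge2\alpha$. For such $u$,

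$$(3.1)\qquad \|v(u)\|_1=1,\qquad v(u)^TAu\ \ge\ \frac{\sum_iz_i(u)^2}{\sum_iz_i(u)}\ \ge\ \frac{\gamma\|u\|-\alpha}{n}.$$

Step 4(c) changes the total weight by $b^T\Phi(x_t)$, whose modulus is less than $1/k$. Since $M^n<2^k$ and both numbers are integers, the total weight always lies strictly between $0$ and $2^k$.

Each center $y$ satisfies $|v(x-y)^TAy|\le L$. By (3.1), it follows that $x^TA^T\Phi(x)>0$ on a sufficiently large Euclidean sphere about the origin. Brouwer's theorem gives a zero of $A^T\Phi$, and hence of $\Phi$. By continuity, an enumeration of the rational points finds a suitable $x_t$.

Let $y^*$ be a center with $\|y^*-x^*\|\le1/M$. Then $\|F(y^*)\|\le\alpha$. Put $u=x_t-y^*$, and suppose $v_i(u)\ne0$. The difference $\hat F_i(x_t)-F_i(y^*)$ lies in $\mathbf A_iu$, so it has the sign of $(Au)_i$ and modulus at least $\mu_i(u)>\alpha$. Therefore $b_i=\operatorname{sgn}v_i(u)$. Step 4(c) thus multiplies $\omega(y^*)$ by $1+\|v(u)\|_1$.

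If every $x_t$ had distance at least $2\chi/M$ from $y^*$, then (3.1) would make the final weight of $y^*$ equal to $2^k$. This is impossible. Hence some $x_t$ satisfies

$$\|x_t-x^*\|\le(2\chi+1)/M\le3\chi/M .$$

By (2.3) and Step 5, $\|\hat x-x^*\|\le3\chi^2/M$. Finally, $M\ge2^{k/n}/2$. ■

Accuracy $\epsilon$ thus needs at most $\lceil n\log_2(6\chi^2/\epsilon)\rceil$ evaluations. Nearness to singularity affects only the additive term.

## 4. OPTIMALITY OF THE CONVERGENCE FACTOR

Here a *corrector* is any deterministic rule that knows the data, selects $k$ points of $\mathbf R^n$ adaptively, and returns a point $\hat x$. At each selected point it receives the value of $F$ and all derivatives. Its computing time is unrestricted.

THEOREM 4.1. *For each $n\ge1$ and $0<r<2^{-1/n}$, there are admissible data and a constant $c>0$ with the following property. For every $k$ and every corrector using $k$ points, there is a consistent $C^\infty$ map whose zero $x^*\in\mathbf X$ satisfies $\|\hat x-x^*\|\ge c\,r^k$.*

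PROOF OF THEOREM 4.1: We answer the corrector's requests so that a large set of points remain possible zeros.

*The data.* For a positive integer $m$, set

$$s=2^{-m-2},\qquad \eta=\frac1{3nm},\qquad \theta=\frac{s\eta}2 .$$

As $m\to\infty$, we have $(s\eta)^{1/(nm)}\to2^{-1/n}$. Fix $m$ so that $(s\eta)^{1/(nm)}\ge r$. Let $\mathbf A^\circ$ have the entries

$$\mathbf a_{ii}=[\theta,1],\qquad \mathbf a_{ij}=[-1,0]\ \ (j<i),\qquad \mathbf a_{1j}=[0,1]\ \ (j>1),$$

and zeros elsewhere.

This matrix is regular. Indeed, suppose $A'u=0$ with $A'\in\mathbf A^\circ$, and assume without loss that $u_1\ge0$. Rows $2,\dots,n$ give $u\ge0$. Row 1 then gives $u_1=0$, and the other rows give $u=0$.

Write $\mathbf A^\circ=[A-\kappa\Delta,A+\kappa\Delta]$, with $\kappa<1$ so close to 1 that $\mathbf A=[A-\Delta,A+\Delta]$ is still regular. Put $\beta=\gamma e$. Then (2.4) implies $\gamma\|x\|\le\gamma$, so the data are admissible.

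*The answers.* Call two pairs *compatible* if they satisfy (2.5). We maintain pairwise compatible answers $(x_t,f_t)$ and a set $\mathcal Y$ of candidates. For every $y\in\mathcal Y$, the pair $(y,0)$ is to be compatible with every answer.

Let a new point $x$ be requested. Say that candidates $y,y'$ *conflict in row $i$* if

$$(4.1)\qquad \min\mathbf A^\circ_i(x-y)>\max\mathbf A^\circ_i(x-y').$$

Suppose we have reduced $\mathcal Y$ so that no conflicts remain. For fixed $i$, consider the intervals

$$\mathbf A_i^\circ(x-y)\quad(y\in\mathcal Y),\qquad (f_t)_i+\mathbf A_i^\circ(x-x_t).$$

Two intervals of the first kind meet because there is no conflict. Any other two meet by compatibility and the triangle inequality. Hence all have a common point, which we take as the $i$th component of the new answer $f$. This preserves the required compatibilities. We report the value $f$, the first derivative $A$, and zero higher derivatives.

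*The conflicts.* Translation and scaling preserve (4.1), so suppose $\mathcal Y\subseteq[0,1]^n$. Write $u=x-y$ and $u'=x-y'$, and put

$$D=\min\{\theta u_i,u_i\}-\max\{\theta u_i',u_i'\}.$$

Then $D\le\theta(y_i'-y_i)\le\theta$. Condition (4.1) reads

$$D>\sum_{j<i}\big(u_j^++(u_j')^-\big)\quad\text{if }i\ge2,\qquad D>\sum_{j>1}\big(u_j^-+(u_j')^+\big)\quad\text{if }i=1 .$$

In a conflict, each summand is less than $\theta$. Moreover, $D>0$ gives $u_i'<\theta u_i\le\theta(u_i'+1)$ and $u_i>\theta u_i'\ge\theta(u_i-1)$. Thus $u_i'<2\theta$ and $u_i>-2\theta$. We obtain two facts.

- (a) If all candidates satisfy $y_p\ge x_p+2\theta$, or all satisfy $y_p\le x_p-2\theta$, then there is no conflict in row 1 or in any row $i\ge p$.
- (b) A conflict in row $i\ge2$ implies $y_i<y_i'$, $y_1>x_1-\theta$, and $y_1'<x_1+\theta$.

If $y_p$ ranges over an interval of length $\ell$, we can arrange (a) while keeping a subinterval of length at least $\ell/2-2\theta$. Call this *halving* coordinate $p$. After $m$ halvings, the length is at least $2^{-m}\ell-4\theta$.

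*One round.* We show that, starting from $\mathcal Y=[0,1]^n$, we can answer $nm$ requests and retain a cube of side $s\eta$.

For $p=2,\dots,n$ in turn, treat $m$ requests as follows. At each request $x$, halve coordinate $p$, and delete the candidates with $|y_1-x_1|<\eta$. After these $m$ requests, the interval for $y_p$ has length at least $4s-4\theta\ge2s$. Choose $c_p$ so that it contains $[c_p-s\eta,\ c_p+s+s\eta]$. Before going on to $p+1$, restrict the candidates further by

$$(4.2)\qquad |y_p-c_p-sy_1|\le s\eta .$$

During stage $p$, fact (a) excludes conflicts in row 1 and in rows $i\ge p$. Suppose there were a conflict in a row $2\le i<p$. By (b) and the deletion, $y_1-y_1'\ge2\eta$. Then (4.2) for coordinate $i$ gives $y_i-y_i'\ge2s\eta-2s\eta=0$, contrary to (b). So all these requests can be answered.

Fewer than $nm$ open intervals of length $2\eta$ have now been deleted from the range of $y_1$. What remains has at most $nm$ components and total length at least $1/3$. It therefore contains an interval of length $\eta$, with midpoint $a$, say. By (4.2), $\mathcal Y$ contains the box

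$$|y_1-a|\le\eta/2,\qquad |y_p-c_p-sa|\le s\eta/2\quad(p\ge2).$$

Restrict to this box, and answer the last $m$ requests by halving coordinate 1. By (a), this excludes all conflicts. The interval for $y_1$ retains length at least $4s\eta-4\theta\ge s\eta$. This completes the round.

*Conclusion.* Start from the cube $\|y\|\le1/\chi$, and insert an initial request at $0$. Its answer satisfies $\|f\|\le L/\chi=\gamma$, so $|f|\le\beta$. Answer the corrector's $k$ requests, and finish the last round with arbitrary requests. The candidates then contain a cube of side

$$\frac2\chi\,(s\eta)^{\lceil(k+1)/(nm)\rceil}\ \ge\ \frac{2s\eta}\chi\,r^k .$$

Some $y$ in this cube has distance at least half the side from $\hat x$. Apply Lemma 2.2 to the answers together with $(y,0)$. The resulting map is consistent, produces exactly the reported values and derivatives, and vanishes at $y$. Take $c=s\eta/\chi$. ■

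The map in Theorem 4.1 depends on $k$, and its second derivatives are not uniformly bounded. The theorem thus does not conflict with the eventual quadratic convergence of Newton's method near a regular zero of a fixed smooth map.

## 5. A CONVERGENCE TEST FOR NEWTON'S CORRECTOR

Call the data *Newton-safe* if, for every consistent $F$, the Newton iterates starting at $0$ are defined and converge to a zero in $\mathbf X$. Define

$$\sigma(A,\Delta)=\inf_{P,Q}\ \|QA^{-1}P^{-1}\|_2\,\|P\Delta Q^{-1}\|_2 ,$$

where $P$ and $Q$ range over positive diagonal matrices. This quantity is monotone and positively homogeneous in $\Delta$. Put

$$\Delta_i=\Delta+\beta e_i^T,\qquad \tau=\max_i\sigma(A,\Delta_i).$$

ALGORITHM 5.1.

1. For each $i$, use the ellipsoid method to search for positive diagonal matrices $P^2,Q^2$ satisfying the linear matrix inequalities
$$9\,\Delta_i^TP^2\Delta_i\prec Q^2\prec A^TP^2A .$$
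2. Accept the step if all $n$ searches succeed.

We use Grothendieck's inequality in the following form [14]. There is a constant $K_G<1.783$ such that, for any real matrix $(g_{kj})$ and Euclidean unit vectors $p_k,q_j$,

$$\sum_{k,j}g_{kj}\langle p_k,q_j\rangle\le K_G\max_{s_k,s_j'=\pm1}\sum_{k,j}g_{kj}s_ks_j' .$$

THEOREM 5.2.

- (a) *Data accepted by Algorithm 5.1 are admissible and Newton-safe.*
- (b) *Newton-safe data satisfy $\tau\le5K_G$.*
- (c) *For rational data, the algorithm can be run in polynomial time so that it accepts whenever $\tau\le0.331$.*

Since $5K_G/27<0.331$, monotonicity and homogeneity give the following consequence.

COROLLARY 5.3. *Suppose the data for step length $\delta$ are $(A,\Delta(\delta),\beta(\delta))$, where $\Delta(\delta)/\delta$ and $\beta(\delta)/\delta$ are nondecreasing. If the data for $\delta_*$ are Newton-safe, then Algorithm 5.1 accepts every step $\delta\le\delta_*/27$ with rational data.*

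For example, a tangent predictor in (2.1), with fixed Lipschitz bounds on the entries of $H'$, gives radii proportional to $\delta$.

Call a seminorm $S$ *monotone* if $|x|\le|y|$ implies $S(x)\le S(y)$.

LEMMA 5.4. *Let $S$ be a monotone norm such that $S(A^{-1}y)\le\lambda S(x)$ whenever $|y|\le\Delta|x|$. Then $\sigma(A,\Delta)\le K_G\lambda$.*

PROOF OF LEMMA 5.4: Let $0<\theta<\sigma(A,\Delta)$. There are no diagonal matrices $P,Q$ for which

$$P,\qquad Q,\qquad P-A^{-T}QA^{-1},\qquad \theta^2Q-\Delta^TP\Delta$$

are all positive definite. Separate the linear space of such quadruples from the open cone of positive definite quadruples. This gives positive semidefinite matrices $U\ne0$ and $Z$ with

$$U_{jj}\le(\Delta Z\Delta^T)_{jj},\qquad \theta^2Z_{kk}\le(A^{-1}UA^{-T})_{kk}.$$

Write $U$ as the Gram matrix of vectors $a_jq_j$, with $a_j\ge0$ and $q_j$ of unit length. Likewise, write $\sum_j(A^{-1})_{kj}a_jq_j=\xi_kp_k$, with $\xi_k\ge0$ and $p_k$ of unit length. Then $\xi\ne0$, and

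$$a_j\le\sum_k\Delta_{jk}\sqrt{Z_{kk}}\le(\Delta\xi)_j/\theta .$$

Choose $c$ with $c^T\xi=S(\xi)$ and $c^Tx\le S(x)$ for all $x$. Grothendieck's inequality and monotonicity give

$$S(\xi)=\sum_{k,j}c_k(A^{-1})_{kj}a_j\langle p_k,q_j\rangle\le K_G\max_{|y|\le a}S(A^{-1}y)\le\frac{K_G\lambda}\theta S(\xi).$$

Thus $\theta\le K_G\lambda$. ■

PROOF OF THEOREM 5.2:

(a) Let $P_i,Q_i$ be the scalings found for index $i$. Multiply both by a common factor so that $(Q_i)_{ii}=1$. There is a $\theta<1/3$ such that, for all $i$,

$$\|Q_iA^{-1}P_i^{-1}\|_2\le1,\qquad \|P_i\Delta_iQ_i^{-1}\|_2\le\theta .$$

Since $0\le\Delta\le\Delta_i$ and $0\le\beta e_i^T\le\Delta_i$, we have $\|P_i\Delta Q_i^{-1}\|_2\le\theta$ and $\|P_i\beta\|_2\le\theta$. The norm $N(x)=\max_i\|Q_ix\|_2$ therefore satisfies $N(x)\ge\|x\|$ and

$$N(A^{-1}Ex)\le\theta N(x)\quad(|E|\le\Delta),\qquad N(A^{-1}b)\le\theta\quad(|b|\le\beta).$$

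Every solution of (2.4) has $N(x)\le\theta/(1-\theta)<1/2$. Hence the data are admissible, and the zero $x^*$ of a consistent $F$ has $N(x^*)<1/2$.

Suppose $N(x-x^*)\le N(x^*)$, as is true for $x=0$. Then $x\in\mathbf X$. Thus $F'(x)=A+E_1$ and $F(x)=(A+E_2)(x-x^*)$, with $|E_1|,|E_2|\le\Delta$. The next Newton error is

$$(I+A^{-1}E_1)^{-1}A^{-1}(E_1-E_2)(x-x^*).$$

Its norm is at most $\frac{2\theta}{1-\theta}N(x-x^*)$, and $\frac{2\theta}{1-\theta}<1$. Convergence follows by induction.

(b) Fix $i$ and $0<\kappa<1$. Define monotone seminorms by

$$V_0(x)=|x_i|,\qquad V_{l+1}(x)=\max\{V_l(A^{-1}y):|y|\le\kappa\Delta|x|\}.$$

For a fixed $k$, put $S=\max_{l\le k}4^{-l}V_l$. We claim that

$$(5.1)\qquad S(A^{-1}b)\le1\qquad\text{whenever }|b|\le\beta .$$

Suppose some $b$ violates this. We construct a consistent map whose Newton iterates leave $\mathbf X$. Start with $x_0=0$, $x_1=A^{-1}b$, and $G_0(x)=b$. For $l\ge1$, put

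$$r_l=\max\{|x_0|,\dots,|x_l|\},\qquad d_l=r_l-r_{l-1},$$

with $r_0=0$, and define

$$G_l(x)=G_{l-1}(x)+\kappa D_l\Delta\big(\min\{|x|,r_l\}-\min\{|x|,r_{l-1}\}\big),\qquad x_{l+1}=A^{-1}G_l(x_l).$$

The diagonal matrix $D_l$, with entries in $[-1,1]$, is chosen below. The new term vanishes at $x_0,\dots,x_{l-1}$ and equals $\kappa D_l\Delta d_l$ at $x_l$. In each coordinate, the terms for different $l$ vary on nonoverlapping ranges. Therefore

$$(5.2)\qquad |G_l(x)-G_l(y)|\le\kappa\Delta|x-y| .$$

We maintain $S(d_l)\ge S(r_l)/2$ and $S(d_l)>2^{l-1}$. Both hold for $l=1$. If $x_1,\dots,x_l\in\mathbf X$, then $V_0(d_l)\le1<S(d_l)$, so the maximum defining $S(d_l)$ is attained at a positive index. Hence some $y$ with $|y|\le\kappa\Delta d_l$ has $S(A^{-1}y)\ge4S(d_l)$. Choose $D_l$ so that $\kappa D_l\Delta d_l=\pm y$. By the triangle inequality, one of the two signs gives

$$S(r_{l+1})\ge S(x_{l+1})\ge4S(d_l)\ge2S(r_l).$$

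Then $S(d_{l+1})\ge S(r_{l+1})-S(r_l)\ge S(r_{l+1})/2\ge2S(d_l)$, which continues the induction.

Since $S$ is bounded on $\mathbf X$, there is a first point $x_p$ outside $\mathbf X$. By (5.2), Lemma 2.2 applies to the pairs $(x_l,\ Ax_l-G_{p-1}(x_l))$, $l<p$. It gives a consistent map whose Newton iterates are $x_0,\dots,x_p$. Alter this map near $x_p$, outside $\mathbf X$, so that $F(x_p)\ne0$ and $F'(x_p)=0$. Newton's method then breaks down. This proves (5.1).

Put $S^{(i)}=\sup_l4^{-l}V_l$. By (5.1) and $\beta>0$, this is a finite monotone seminorm. It satisfies (5.1), dominates $|x_i|$, and obeys

$$S^{(i)}(A^{-1}y)\le\frac4\kappa S^{(i)}(x)\qquad(|y|\le\Delta|x|).$$

For $\epsilon>0$, the sum $\tilde S=S^{(i)}+\epsilon\sum_jS^{(j)}$ is a monotone norm. Any $y$ with $|y|\le\Delta_i|x|$ splits into parts bounded by $\Delta|x|$ and $\beta|x_i|$. Hence

$$\tilde S(A^{-1}y)\le(4/\kappa+1+n\epsilon)\,\tilde S(x).$$

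Apply Lemma 5.4 to $\Delta_i$, and let $\kappa\to1$ and $\epsilon\to0$.

(c) Suppose $\sigma(A,\Delta_i)\le0.331$. Choose $P,Q$ with

$$\|QA^{-1}P^{-1}\|_2\le0.999,\qquad \|P\Delta_iQ^{-1}\|_2\le0.332 .$$

Let the nonzero entries of $A^{-1}$ and $\Delta_i$ have moduli in $[1/R,R]$, where $\log R$ is polynomial in the input length. Put $\Gamma=10^4nR$. Sort the $2n$ diagonal entries of $P$ and $Q$. Reduce to $\Gamma$ each ratio between consecutive entries that exceeds $\Gamma$, leaving the other consecutive ratios unchanged.

Consider a nonzero entry of either scaled matrix whose two scale factors are separated by such a ratio. The larger factor must be in the denominator, since the entry would otherwise exceed 1. So the entry changes by at most $R/\Gamma$, and each norm changes by at most $10^{-4}$.

After a common rescaling, we have a solution with entries in $[\Gamma^{-2n},1]$ and a fixed margin in both norm bounds. The convex feasible set for $(P^2,Q^2)$ in $[0,2]^{2n}$ thus contains a ball whose inverse radius has polynomial bit length. Positive definiteness can be tested exactly, and a separating hyperplane found, by rational elimination. The ellipsoid method therefore finds a feasible rational point in polynomial time [5]. If it finds none within that time, we reject the step. ■

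## 6. COMPARISONS AND CONCLUSIONS

Two examples separate the Gauss-Seidel test, Newton-safety, and admissibility.

First, let $A$ be an orthogonal matrix with entries $\pm n^{-1/2}$, and take $\Delta=\delta I$ and $\beta=\delta n^{-1/2}e$. The choice $P=Q=I$ gives $\tau\le2\delta$, so Algorithm 5.1 applies up to $\delta=0.165$. But $\rho(|A^{-1}|\Delta)=\delta\sqrt n$, so no preconditioner lets the strict Gauss-Seidel test succeed for $\delta\ge n^{-1/2}$.

Second, let $n$ be even, and let $A^{-1}=J$ be the skew-symmetric matrix with ones above the diagonal, as in [17]. Take $\Delta=\delta I$. The principal minors of $J$ are 1 in even orders and 0 in odd orders. Thus, for $D=\operatorname{diag}(d_i)$,

$$\det(I+JD)=\tfrac12\prod_i(1+d_i)+\tfrac12\prod_i(1-d_i).$$

Hence $\mathbf A$ is regular for $\delta<1$. With $\beta=\delta\beta_0$ and $\beta_0>0$ small enough, the step $\delta=1/2$ is admissible, and Algorithm 3.1 completes it. On the other hand,

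$$\tau\ge\delta\rho(J)=\delta\|J\|_2\ge\delta\,\frac{\|Je\|_2}{\|e\|_2}=\delta\sqrt{(n^2-1)/3}.$$

By Theorem 5.2(b), Newton-safety requires $\delta<16/\sqrt{n^2-1}$.

For given interval data, then, the Gauss-Seidel test can lose a factor of order $\sqrt n$ in step length, and insistence on Newton's corrector can lose a factor of order $n$. The first loss can be removed in polynomial time, up to an absolute constant. The second can be removed at a cost of $n$ evaluations per bit, and no smaller cost suffices for all data.

These results concern step lengths and evaluation counts, and we make no claim about practical running times. Deciding regularity is NP-hard [15], and Algorithm 3.1 stores exponentially many weights. Polynomial-time algorithms have recently been announced for contractions in $\ell_p$ norms [21]. We do not know whether one exists under regularity of the interval Jacobian matrix alone.
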